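# K-Step Counters for Opacity: Optimal Size and the Role of the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A K-step counter is a nondeterministic finite automaton that marks all strings except the prefixes of one string of length K. Balun and Masopust used counters of polylogarithmic size to transform K-step opacity to current-state opacity. We ask how small a counter can be. Over two events, the minimum number of states is $3\log_3K+O(1)$, and a counter of this size can be constructed in time polynomial in $\log K$. Over an unrestricted alphabet, the minimum is $\log_2K+\frac12\log_2\log_2K+O(1)$. No fixed alphabet attains this leading term: over $\ell\ge2$ events, the minimum is $(c_\ell+o(1))\log_2K$ with $c_\ell=1+\Theta(1/\log\ell)$. The factor $c_\ell$ disappears if the non-marked strings need not form a single path.

**Index Terms:** K-step opacity, discrete event systems, nondeterministic automata, state complexity

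## I. Introduction

Opacity requires that an intruder who knows a system and sees some of its events never becomes certain of a secret. If the secret is a set of states, current-state opacity (CSO) protects the present state. K-step opacity (K-SO) also protects the states visited during the last K observable steps [1].

Balun and Masopust [2] transformed K-SO to CSO in time polynomial in the size of the system and in $\log K$. The logarithmic dependence comes from one component, the *K-step counter*. It is an automaton whose observer has a single path of non-marked states, of length K. Their counter builds on automata of Krötzsch et al. [3] and has $O(\log^3K)$ states and $O(\log K)$ events. A later reduction of Balun et al. [4] implicitly contains a counter with $2\log_2K+O(1)$ states, again over logarithmically many events.

Automata that mark everything except the encoding of a long computation go back to Meyer and Stockmeyer [5]. Ellul et al. [6] studied the length of a shortest non-marked string. Ryzhikov [7] constructed $n$-state automata whose shortest string labeling no path has length $2^n-1$ over $n$ events, and at least $2^{(n-2)/3}$ over two events. These problems do not require the non-marked strings to be the prefixes of one string. We are not aware of any work on the optimal size of a K-step counter.

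In this paper, we determine this size as follows.

| Number of events | Minimum number of states |
|---|---|
| $1$ | $K+2$ |
| $2$ | $3\log_3K+O(1)$, about $1.893\log_2K$ |
| fixed $\ell\ge2$ | $(c_\ell+o(1))\log_2K$, where $c_\ell=1+\Theta(1/\log\ell)$ |
| unrestricted | $\log_2K+\frac12\log_2\log_2K+O(1)$ |

In particular, the longest count that $n$ states can perform over two events is $\Theta(3^{n/3})$, although observers over two events can have $2^n$ states. The quantity $3^{n/3}$ is familiar from maximal cliques [8] and from careful synchronization over growing alphabets; see the discussion in [7].

Our counter reduces the output of the transformation of [2] from $O(n\log^3K)$ to $3n\log_3K+O(n)$ states, with a number of observable events independent of K. Our lower bounds concern counters, and not all conceivable transformations of K-SO to CSO.

## II. Preliminaries

Logarithms without a base are binary. A *nondeterministic finite automaton* (NFA) is a structure $\mathcal A=(Q,\Gamma,\delta,I,F)$ with states $Q$, events $\Gamma$, transition function $\delta\colon Q\times\Gamma\to2^Q$, initial states $I$, and marked states $F$. The states of $\delta(I,w)$ are *active* after the string $w$. The NFA *marks* $w$ if some active state is marked, and *rejects* $w$ otherwise.

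**Definition 1.** An NFA is a *K-step counter* if its rejected strings are exactly the prefixes of one string of length K. We denote by $N_\ell(K)$ the least number of states of a K-step counter over $\ell$ events, and set $N_\infty(K)=\min_\ell N_\ell(K)$.

Requiring a single initial state costs at most one more state. Over one event, the shortest marked string has length $K+1$, and hence $N_1(K)=K+2$.

Both our constructions and our lower bounds rest on the following notion.

**Definition 2.** A *split* of a family of sets is a partition into at least two nonempty parts such that no member of one part is a subset of the union of another part. A family is *$\ell$-separable* if each of its subfamilies with at least two members has a split into at most $\ell$ parts. We denote by $f_\ell(r)$ the largest size of an $\ell$-separable family of subsets of an $r$-element set.

For example, $\{\{0\},\{1\},\{2\}\}$ is 2-separable. Repeated splitting gives an order embedding of a tree into a Boolean lattice. Such embeddings have been studied as bit-vector encodings of trees [9].

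## III. Constructing K-Step Counters

We fix an alphabet $\Gamma$ of $\ell\ge2$ events, including $a$ and $b$, and an $\ell$-separable family $\{S_0,\dots,S_{d-1}\}$ of $d\ge3$ subsets of an $r$-element set $V$. We store each base-$d$ digit in $r$ states, representing digit $x$ by $S_x$. Only a constant number of further states is available, so we can afford neither a pointer to the current digit nor a track for an end marker.

### A. Counting on a Circular Tape

Let $t=d-1$. Consider the following deterministic machine on a circular tape of $m\ge1$ cells. Move $+1$ goes to the right.

| State | Reads | Writes | Move | Next state |
|---|---|---|---|---|
| inc | $x<t$ | $x+1$ | $0$ | inc |
| inc | $t$ | $1$ | $+1$ | carry |
| carry | $t$ | $0$ | $+1$ | carry |
| carry | $x<t$ | $x+1$ | $-1$ | back |
| back | $0$ | $0$ | $-1$ | back |
| back | $1$ | $0$ | $0$ | inc |
| back | $x\ge2$ | $x$ | $0$ | halt |

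Overflow is detected as in the folklore puzzle of counting the cars of a circular train. The machine changes a cell ahead and then returns to see whether its starting cell has changed.

**Lemma 3.** *Started in state inc on a tape of zeros, the machine halts, and it makes at least $d^m$ steps.*

*Proof.* Number the cells $0,\dots,m-1$ rightward from the initial head position, and regard cell 0 as the least significant digit. Suppose that the machine is in state inc at cell 0. If this cell holds less than $t$, one step increments the number.

Suppose that the first digit less than $t$ is in cell $j\ge1$. The machine writes 1 to cell 0, clears cells $1,\dots,j-1$, and increments cell $j$. It then walks back over the zeros, clears cell 0, and enters inc. Again, the number has been incremented.

Finally, if all digits are $t$, the carry goes around the tape and meets the 1 in cell 0. Since $1<t$, the machine changes it to 2. It then walks back over the zeros, reads this 2, and halts. ∎

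### B. Simulating the Machine by an NFA

We split the family recursively and name the parts of each split by distinct events. This assigns to each digit $x$ a codeword $\kappa(x)\in\Gamma^+$, and no codeword is a prefix of another. Let $D$ be the set of proper prefixes of codewords. For $u\in D$ and $e\in\Gamma$, we define the *test*
$$T_{ue}=V\setminus\bigcup\{S_x\mid ue\text{ is a prefix of }\kappa(x)\}.$$
The sets $S_x$ are nonempty. By the definition of a split, whenever $u$ is a proper prefix of $\kappa(x)$,
$$S_x\cap T_{ue}=\emptyset\iff ue\text{ is a prefix of }\kappa(x).\tag{1}$$

Every event will rotate the tape. We set $\sigma(a)=2$ and $\sigma(e)=-1$ for $e\ne a$, and extend $\sigma$ additively to strings. Consider the instruction for state $p$ and digit $x$, with move $\mu$, and let $\kappa(x)=e_1\cdots e_k$. We encode the instruction by
$$\omega(p,x)=aa\;be_1\;be_2\cdots be_k\;z,$$
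where $z\in b\{ab,b\}^*$ is chosen so that $\sigma(\omega(p,x))=-\mu$. This is possible because $\sigma(ab)=1$ and $\sigma(b)=-1$. Every $a$ in $\omega(p,x)$ other than the first is followed by $b$. For fixed $p$, two different strings $\omega(p,x)$ first differ at the position of some $e_j$.

The NFA has one marked state $\top$, with self-loops under all events. Its other states and transitions form three groups.

1. *Tape states* are $[i,v]$ and $v^*$, for $i\in\mathbb Z_m$ and $v\in V$. Under $e$, state $[i,v]$ goes to $[i+\sigma(e),v]$, except that $[0,v]$ goes to $v^*$ under $a$. State $v^*$ goes to $[1,v]$ under $b$, and to the reader $(v,\varepsilon)$ under $a$.

2. *Readers* are $(v,u)$ and $(v,u)'$, for $v\in V$ and $u\in D$. State $(v,u)$ goes to $(v,u)'$ under $b$. Under $e$, state $(v,u)'$ goes to $\top$ if $v\in T_{ue}$. Otherwise, it goes to $(v,ue)$ if $ue\in D$, and has no transition if $ue\notin D$.

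3. *Control states* are $\langle\mathrm{halt},\varepsilon\rangle$ and $\langle p,y\rangle$, for proper prefixes $y$ of the strings $\omega(p,x)$. Under $e$, state $\langle p,y\rangle$ goes to $\langle p,ye\rangle$ if that state exists. If $ye=\omega(p,x)$, and the instruction writes $x'$, moves by $\mu$, and enters $p'$, then it goes to $\langle p',\varepsilon\rangle$ and to all $[-\mu,v]$ with $v\in S_{x'}$. In the remaining cases, it goes to $\top$.

A configuration with machine state $p$, and with digit $x_i$ located $i$ cells to the right of the head, is represented by the set
$$\{\langle p,\varepsilon\rangle\}\cup\{[i,v]\mid i\in\mathbb Z_m,\ v\in S_{x_i}\}.\tag{2}$$

As an example, let $S_x=\{x\}$ for $x=0,1,2$, with codewords $a$, $ba$, $bb$. Then $T_a=\{1,2\}$ and $T_b=\{0\}$, and we may take $\omega(\mathrm{inc},0)=aa\,ba\,b^5$. The prefix $aab$ moves $[0,0]$ to the reader $(0,\varepsilon)'$. This reader forces the next event to be $a$ and then disappears. The suffix $b^5$ rotates the other cells back, and its last event activates $[0,1]$.

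**Theorem 4.** *For every fixed $\ell$-separable family of $d\ge3$ subsets of an $r$-element set, and every $K\ge2$, there is a K-step counter over $\ell$ events with $r\log_dK+O(1)$ states. It can be constructed in time polynomial in $\log K$.*

*Proof.* Suppose that the set (2) is active and $p\ne\mathrm{halt}$. Let $x=x_0$, and let the NFA read $\omega(p,x)$.

The initial $aa$ turns the states $[0,v]$, $v\in S_x$, into readers. Every other visit to a state $v^*$ is followed by $b$, under which $v^*$ behaves as $[2,v]$. Hence no other reader is created, and every active $[i,v]$ with $i\ne0$ ends in $[i-\mu,v]$. By (1), the readers do not reach $\top$, and they disappear after $e_k$. The last control transition supplies the new machine state and the rewritten cell. Thus, $\top$ is not activated, and the resulting set represents the next configuration.

Now consider the first deviation from $\omega(p,x)$. At the position of $e_j$, the readers $(v,e_1\cdots e_{j-1})'$, $v\in S_x$, are active. By (1), any wrong event takes one of them to $\top$. At every other position, a wrong event takes the control state to $\top$. After the machine halts, every event activates $\top$.

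Let $m=\lceil\log_dK\rceil$. By Lemma 3, the NFA started in the initial configuration rejects exactly the prefixes of a string $W$ with $|W|\ge K$. As initial states, we take the states active after the first $|W|-K$ events of $W$. The result is a K-step counter with $rm+O(1)$ states.

It remains to compute these initial states. The number of events spent on one increment depends only on the position and the value of the first digit less than $t$. For each position and value, the number of corresponding integers below a given $Y$ is obtained by division. We can therefore compute, in time polynomial in $m$, the position in $W$ at which the increment of $Y$ starts. An increment, including the final overflow, takes $O(m)$ events. Hence we can compute $|W|$, find the last increment starting at or before position $|W|-K$ by binary search, and simulate the remaining events. ∎

## IV. The Optimal Number of States

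We fix a K-step counter with $n$ states that rejects the prefixes of $W$. From now on, $V$ is its set of non-marked states, so $|V|\le n-1$. For $0\le i\le K$, let $X_i\subseteq V$ be the set active after $i$ events of $W$, and let $s_i$ be the remaining suffix. For a string $u$, let $U(u)\subseteq V$ be the set of states from which no prefix of $u$ is marked.

**Lemma 5.** *The sets $X_0,\dots,X_K$ are distinct, and the following hold.*

1. *$U(s_i)\subseteq U(s_j)$ if and only if $s_j$ is a prefix of $s_i$.*
2. *Let $\mathcal H\subseteq\{X_0,\dots,X_K\}$ have at least two members, and let $u$ be the longest common prefix of their suffixes. Let $\mathcal H_e$ consist of the members whose suffix starts with $ue$. Then $\mathcal H_e\ne\mathcal H$, and no member outside $\mathcal H_e$ is a subset of $\bigcup\mathcal H_e$. Only a member with suffix $u$ belongs to no $\mathcal H_e$.*

*Proof.* The strings rejected from $X_i$ are the prefixes of $s_i$. Hence the sets $X_i$ are distinct, and $X_i\subseteq U(u)$ if and only if $u$ is a prefix of $s_i$. Part 1 follows because $X_i\subseteq U(s_i)$ and $U(uv)\subseteq U(u)$. Part 2 follows from the choice of $u$ and from $\bigcup\mathcal H_e\subseteq U(ue)$. ∎

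### A. Two Events

We show that three states per ternary digit cannot be improved on. The induction uses weights in the style of measure and conquer [10].

**Theorem 6.** *For $K\ge2$,*
$$3\log_3(K+2)-2\ \le\ N_2(K)\ \le\ 3\log_3K+O(1).$$

*Proof.* The upper bound is Theorem 4 for the family of three singletons.

For the lower bound, let $\rho=3^{1/3}\approx1.442$. A *frame* of a nonempty family $\mathcal H\subseteq\{X_0,\dots,X_K\}$ is a pair $(R,M)$ such that

- $R\subseteq V$, and all members of $\mathcal H$ agree outside $R$;
- $M$ is a set of disjoint two-element subsets of $R$, each meeting every member of $\mathcal H$.

An element of $R$ is *matched* if it lies in a pair of $M$, and *free* otherwise. The *weight* of the frame is $\Phi=\rho^{|R|-2|M|}2^{|M|}\ge1$. We prove by induction on $|\mathcal H|$ that every frame satisfies
$$|\mathcal H|+1\le3\Phi.\tag{3}$$
The frame $(V,\emptyset)$ then gives $K+2\le3\rho^{n-1}$, which is the required bound.

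A frame of a family is also a frame of each nonempty subfamily. For the subfamily, its weight can be reduced by three rules.

- **(R1)** Suppose that all members avoid $Z\subseteq R$. Then $Z$ contains no pair of $M$, and the partners of its matched elements belong to all members. We delete $Z$ and these partners. If $Z$ has $i$ free and $j$ matched elements, the weight is multiplied by $\alpha(Z)=\rho^{-i}2^{-j}$.
- **(R2)** If all members contain $z\in R$, we delete $z$. The weight is multiplied by $1/\rho$ if $z$ is free. If $z$ is matched, its partner becomes free, and the factor is $\rho/2$.
- **(R3)** If all members meet a pair of free elements, we add the pair to $M$. The factor is $2/\rho^2$.

Inequality (3) is clear for $|\mathcal H|=1$. Otherwise, we take $\mathcal H_a$ and $\mathcal H_b$ from Lemma 5.

Suppose that only one of them, say $\mathcal H_a$, is nonempty. The single remaining member has an element that all members of $\mathcal H_a$ avoid. This element lies in $R$, so $\Phi\ge\rho$. By (R1) and induction,
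$$|\mathcal H|+1\le3\Phi/\rho+1\le3\Phi,$$
where the last step uses $3(\rho-1)>1$.

If both are nonempty, then $|\mathcal H|+1\le(|\mathcal H_a|+1)+(|\mathcal H_b|+1)$. It thus suffices to find frames of $\mathcal H_a$ and $\mathcal H_b$ of total weight at most $\Phi$. Let
$$A=\textstyle\bigcup\mathcal H_b\setminus\bigcup\mathcal H_a,\qquad B=\bigcup\mathcal H_a\setminus\bigcup\mathcal H_b .$$
These are disjoint subsets of $R$. By Lemma 5, the members of $\mathcal H_a$ avoid $A$ and meet $B$, and those of $\mathcal H_b$ avoid $B$ and meet $A$.

If $\alpha(A)\le1/2$ and $\alpha(B)\le1/2$, rule (R1) suffices. Since $\rho^{-2}<1/2$, we may otherwise assume by symmetry that $A$ is a single free element. We delete it from both frames, by (R1) and (R2), respectively, which leaves weight $\Phi/\rho$ in each. We then use $B$ to obtain the following further factors.

| Set $B$ | Factor for $\mathcal H_a$ | Factor $\alpha(B)$ for $\mathcal H_b$ |
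|---|---|---|
| one free element | $1/\rho$, by (R2) | $1/\rho$ |
| one matched element | $\rho/2$, by (R2) | $1/2$ |
| two free elements | $2/\rho^2$, by (R3) | $1/\rho^2$ |
| any other | $1$ | at most $1/(2\rho)$ |

The two factors sum to $3/\rho^2=\rho$ in the third row, and to less than $1.39<\rho$ in the other rows. The total weight is therefore at most $\Phi$. ∎

### B. A Fixed Number of Events

For $\ell\ge2$, we define
$$c_\ell=\inf_{r\ge2}\frac{r}{\log f_\ell(r)}.$$
The two estimates of $f_\ell$ needed below are proved in Appendices A and B.

**Theorem 7.** *For every fixed $\ell\ge2$, we have $N_\ell(K)=(c_\ell+o(1))\log K$ as $K\to\infty$. Moreover, there is an absolute constant $C$ such that*
$$1+\frac1{80\log\ell}\le c_\ell\le1+\frac C{\log\ell}.$$

*Proof.* Three singletons give $c_\ell\le3/\log3<2$, so families with two members do not affect the infimum. Theorem 4 therefore gives $\limsup N_\ell(K)/\log K\le c_\ell$.

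Call a suffix of $W$ *maximal* if it is not a proper prefix of another suffix. By part 2 of Lemma 5, the sets $X_i$ with $s_i$ maximal form an $\ell$-separable family. Every suffix is a prefix of a maximal one. By part 1, the suffixes that are prefixes of a given maximal suffix yield a strict chain of subsets of $V$, so there are at most $n$ of them. Hence
$$K+1\le n\,f_\ell(n-1)\le n\,2^{n/c_\ell},\tag{4}$$
and $N_\ell(K)/\log K$ converges to $c_\ell$.

Let $\eta=1/(80\log\ell)$. Lemma 10 and the first inequality of (4) give $K+1\le2n\,2^{(1-\eta)n}$. The limit is thus at least $1/(1-\eta)\ge1+\eta$. The upper bound follows from Lemma 11 for large $\ell$, and from $c_\ell<2$ for the remaining $\ell$. ∎

### C. An Unrestricted Number of Events

Here the obstacle is an inequality of Sperner type. A sharper form of the inequality is due to Carroll and Katona [11]. We include a short random-chain argument that suffices for our purpose.

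**Theorem 8.** $N_\infty(K)=\log K+\frac12\log\log K+O(1)$.

*Proof.* Let $g(r)=\binom r{\lfloor r/2\rfloor}=\Theta(2^r/\sqrt r)$.

Suppose that $r\ge2$ and $g(r)\ge K+1$. Take $r$ non-marked states, a marked state $\top$ with self-loops under all events, and distinct $\lfloor r/2\rfloor$-element sets $Y_0,\dots,Y_K$ of non-marked states. Let event $e_i$ take every state of $Y_{i-1}$ to all states of $Y_i$, and every other state to $\top$. From $Y_j$, event $e_i$ avoids $\top$ exactly when $j=i-1$. With initial set $Y_0$, this is a K-step counter with $r+1$ states.

Conversely, consider the $K+1$ distinct sets $U(s_i)$ of a counter, and a uniformly random maximal chain of subsets of $V$. The expected number of these sets on the chain is at least $(K+1)/g(|V|)$.

Condition on $U(s_i)$ being the smallest of them on the chain, and let $h=|V\setminus U(s_i)|$. The chain above $U(s_i)$ is still uniform. By Lemma 5, the sets $U(s_j)$ containing $U(s_i)$ are nested, so there is at most one of each size. The conditional expectation is thus at most $\sum_{k=0}^h\binom hk^{-1}\le3$. Hence $K+1\le3g(n-1)$, and the two bounds give the theorem. ∎

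## V. Relation to K-Step Opacity

Let $G$ be a discrete event system, that is, an NFA with a set $\Sigma_o$ of observable events. Let $Q_S$ and $Q_{NS}$ be its secret and non-secret states. A pair of observations $(v,w)$ is *revealing* if $w$ can be observed from some secret state reachable under $v$, but from no non-secret state reachable under $v$. The system is K-SO if it has no revealing pair with $|w|\le K$, and CSO is the case $K=0$.

We recall the transformation of [2], for a counter $\mathcal A$ over $\Gamma$ with a single initial state $q_0$. The system $G'$ consists of $G$, a copy $G^-$, and the product of a copy $G^+$ with $\mathcal A$. A new observable event $@$ leads from each $q\in Q_S$ to $(q^+,q_0)$, and from each $q\in Q_{NS}$ to $q^-$. After $@$, every observable event is paired with an arbitrary event of $\Gamma$, which drives $\mathcal A$. The product states with a non-marked counter component are secret, and all other states are non-secret.

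**Corollary 9.** *For $2\le K<\infty$, K-SO of an $n$-state system can be transformed to CSO of a system with $3n\log_3K+O(n)$ states and $3|\Sigma_o|+1$ observable events, in time polynomial in the size of the system and in $\log K$.*

*Proof.* We use the two-event counter of Theorem 6 in the transformation above. An observation $v\,@\,(w,y)$ of $G'$ leads to a nonempty set consisting only of secret states exactly when $(v,w)$ is revealing and $\mathcal A$ rejects $y$. A rejected $y$ with $|y|=|w|$ exists exactly when $|w|\le K$. ∎

This argument needs only the lengths of the rejected strings, and not that they form one path. Appendix C shows that this weaker requirement can be met with $(1+o(1))\log K$ states over two events. Thus, $c_\ell$ is precisely the asymptotic cost of the single path.

## VI. Conclusions

We determined the size of an optimal K-step counter up to an additive constant over two events and over an unrestricted alphabet. For every fixed alphabet with at least two events, we characterized the leading constant $c_\ell$ by an extremal problem on families of sets, and found the order of $c_\ell-1$.

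We do not know the value of $c_\ell$ for $\ell\ge3$. A third event does help. The family with the three parts $\{12,13,23\}$, $\{14\}$, $\{24\}$, where $ij$ stands for $\{i,j\}$, is 3-separable, and hence $c_3\le4/\log5<3/\log3=c_2$.

## Appendix A: Bounding Separable Families

The following bound resembles the bound of Paturi et al. [12] on isolated solutions of formulas with short clauses. Here the number of tests in a split is bounded, but their size is not.

**Lemma 10.** *For $\ell\ge2$ and $\eta=1/(80\log\ell)$, we have $f_\ell(r)\le2\cdot2^{(1-\eta)r}$.*

*Proof.* Let $w=10\log\ell$, $\theta=2^{1/w}-1<1$, and $\gamma=1+\ell^22^{-w}=1+\ell^{-8}$. Let $\mathcal F$ be an $\ell$-separable family on an $r$-element set $E$, and let $\mathcal U\subseteq2^E$ be closed under supersets. We prove by induction on $r$ that
$$\sum_{X\in\mathcal U}\ \sum_{S\in\mathcal F,\ S\supseteq X}\theta^{|S\setminus X|}\le\gamma^r|\mathcal U|.\tag{5}$$

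This is clear if $|\mathcal F|\le1$, which covers $r=0$. Otherwise, take a split $\mathcal F_1,\dots,\mathcal F_k$ with $k\le\ell$, and let $T_i=E\setminus\bigcup\mathcal F_i$. A member of $\mathcal F$ avoids $T_i$ if and only if it belongs to $\mathcal F_i$. In particular, $T_i\ne\emptyset$. We group the sets $X\in\mathcal U$ by the tests $T_i$ they avoid. Those that avoid none contribute nothing to (5).

Let $\mathcal U_i$ consist of the sets that avoid $T_i$ and no other test. It is closed under supersets within $E\setminus T_i$, and only members of $\mathcal F_i$ can contain its sets. By induction, it contributes at most $\gamma^{r-1}|\mathcal U_i|$.

For $i<j$, let $\mathcal U_{ij}$ consist of the sets whose first two avoided tests are $T_i$ and $T_j$, and let $Z=T_i\cup T_j$. Then $\mathcal U_{ij}$ is closed under supersets within $E\setminus Z$, and every member of $\mathcal F$ meets $Z$. For each nonempty $Y\subseteq Z$, the family $\{S\setminus Z\mid S\in\mathcal F,\ S\cap Z=Y\}$ is $\ell$-separable. By induction, the contribution of $\mathcal U_{ij}$ is at most
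$$\sum_{\emptyset\ne Y\subseteq Z}\theta^{|Y|}\gamma^{r-1}|\mathcal U_{ij}|=\big((1+\theta)^{|Z|}-1\big)\gamma^{r-1}|\mathcal U_{ij}|.$$

If $|Z|\le w$, this is at most $\gamma^{r-1}|\mathcal U_{ij}|$. If $|Z|>w$, we use $|\mathcal U_{ij}|\le2^{-|Z|}|\mathcal U|$, which holds because the sets $X\cup Y$ with $X\in\mathcal U_{ij}$ and $Y\subseteq Z$ are distinct members of $\mathcal U$. The contribution is then at most
$$\Big(\frac{1+\theta}2\Big)^{w}\gamma^{r-1}|\mathcal U|=2^{1-w}\gamma^{r-1}|\mathcal U|.$$
The groups are disjoint, and there are at most $\ell^2/2$ pairs $i<j$. The total is therefore at most $\gamma^{r-1}(1+\ell^22^{-w})|\mathcal U|$, which proves (5).

For $\mathcal U=2^E$, inequality (5) reads
$$\sum_{S\in\mathcal F}2^{|S|/w}\le(2\gamma)^r.$$
We have $1/(4w)=2\eta$ and $\log\gamma\le2\ell^{-8}\le\eta$. Hence at most $2^{(1-\eta)r}$ members have size at least $r/4$. By the entropy bound on binomial sums, the number of smaller sets is at most $2^{0.82r}\le2^{(1-\eta)r}$. ∎

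## Appendix B: Large Separable Families

**Lemma 11.** *For $\ell\ge16$ and $k=\lfloor\sqrt\ell\rfloor-1$, we have $\log f_\ell(2k)\ge2k\,(1-O(1/\log\ell))$.*

*Proof.* Let $b(N)=\binom Nk$. For $N>k$,
$$b(N)/b(N-1)=N/(N-k)\le k+1\le\sqrt\ell.$$
Set $n_0=2k$. While $n_j>k$, let $n_{j+1}$ be the least $N\ge k$ with $b(n_j)/b(N)\le\ell$. The sequence decreases until $n_s=k$. By minimality, every step except possibly the last satisfies $b(n_j)/b(n_{j+1})>\sqrt\ell$. Since $b(2k)\le4^k$, we get $s\le1+4k/\log\ell$.

We show by downward induction on $j$ that every family $\mathcal H$ of $k$-element subsets of an $n_j$-element set has an $\ell$-separable subfamily of size at least $6^{j-s}|\mathcal H|$. For $j=s$, we have $|\mathcal H|\le1$.

For $j<s$, let $q=b(n_{j+1})/b(n_j)$ and $h=\lfloor1/q\rfloor$, so that $1\le h\le\ell$. Choose $n_{j+1}$-element subsets $U_1,\dots,U_h$ independently and uniformly. A fixed member of $\mathcal H$ is contained in $U_i$ with probability $q$. It is contained in exactly one $U_i$ with probability
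$$hq(1-q)^{h-1}\ge\tfrac12\exp(-1)>\tfrac16.$$
Fix a choice for which this happens to at least $|\mathcal H|/6$ members. For each $i$, apply the induction hypothesis to the members contained only in $U_i$, obtaining a family $\mathcal F_i$.

The union of the families $\mathcal F_i$ has the required size. It is also $\ell$-separable. A subfamily inside one $\mathcal F_i$ has a split by induction, and any other subfamily is split by its nonempty intersections with $\mathcal F_1,\dots,\mathcal F_h$.

Taking all $k$-element sets for $j=0$ gives $f_\ell(2k)\ge6^{-s}4^k/(2k+1)$. Therefore,
$$\frac{\log f_\ell(2k)}{2k}\ge1-\frac{2\log6}{\log\ell}-\frac{\log(12k+6)}{2k}=1-O(1/\log\ell).\qquad∎$$

## Appendix C: Dropping the Single Path

**Lemma 12.** *The least number of states of an NFA over two events whose rejected strings have exactly the lengths $0,\dots,K$ is $(1+o(1))\log K$.*

*Proof.* The active sets along a rejected string of length K are distinct, since a repetition would give longer rejected strings. Hence at least $\log(K+1)$ states are needed.

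For the upper bound, fix $h\ge1$. We use the NFA of Section III-B with different digits, tests, and machine. A cell holds a flag bit and an $h$-bit number $x$. It is represented on $h+2$ elements, by one of two flag elements together with the positions of the ones of $x$. Its codeword spells the flag and the bits of $x$, with $a$ for 0 and $b$ for 1.

The test for a flag value consists of the opposite flag element. The test for a zero in position $i$ is $\{i\}$, and the test for a one is empty. The simulation in the proof of Theorem 4 now changes in one respect. Without activating $\top$, the input may present, in place of $x$, any $x'$ that has ones wherever $x$ does. In particular, $x'\ge x$.

The tape has $m=\lceil(\log K)/h\rceil$ cells, initially zero, and only cell 0 is flagged. The machine starts there with carry 0, always moves right, and preserves the flags. At the flagged cell, it halts if the carry is 1, and adds 1 otherwise. At the other cells, it adds the carry. It writes the sum modulo $2^h$ and keeps the new carry.

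Every round either increases the stored number or ends with a carry, after which the machine halts. Hence only finitely many strings are rejected. Presenting the true digits gives a rejected string of length at least $2^{hm}\ge K$. The rejected strings are closed under prefixes, because $\top$ is the only marked state and stays active once reached.

Take a longest rejected string $W$, and start the NFA from the set active after its first $|W|-K$ events. The rejected lengths are then exactly $0,\dots,K$. The number of states is $(1+2/h)\log K+O(1)$, with the constant depending on $h$. Since $h$ is arbitrary, the lemma follows. ∎
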